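\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\<}{\langle}
\renewcommand{\>}{\rangle}

\begin{document}
\title{Blind Deconvolution at the Counting Bound:\\ Arbitrary Filters and Unknown Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A filter $h\in\R^L$ with $S$ degrees of freedom is convolved with $N$ inputs, each lying in a known random subspace of dimension $K$. Counting unknowns shows that blind recovery needs a total redundancy $N(L-K)$ of about $S$. Known guarantees for efficient algorithms spend a redundancy at least proportional to $K$ on every input.

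We give a polynomial-time decoder for which a total redundancy of $S$ times a power of $\log L$ is enough, for any number of inputs. When $h$ lies in a known subspace, this holds for every subspace and every filter without spectral zeros. No incoherence or conditioning is assumed. We then treat sparse filters whose support is unknown.

In particular, consider a multipath channel with $S\le L^{1/2-\nu}$ unknown random delays and Gaussian fading, with any power profile of polynomial dynamic range. The delays, the fading coefficients and the messages can be recovered from a single codeword with $L-K=S\operatorname{polylog}L$, or from $S\operatorname{polylog}L$ codewords with three redundant symbols each.
\end{abstract}

\section{Introduction}
An unknown filter $h\in\R^L$ acts on $N$ unknown inputs, and we see only the circular convolutions
\begin{equation}\label{eq:model}
y_n=h*x_n,\qquad x_n=C_nm_n,\qquad n=1,\dots,N.
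\end{equation}
The $C_n$ are known $L\times K$ matrices with independent $\mathrm{Normal}(0,1/L)$ entries. The messages $m_n\in\R^K$ are arbitrary nonzero vectors, and $1\le N\le L$. The filter either lies in a known subspace of dimension $S$, or has $S$ nonzero taps at unknown delays.

Ahmed and Demanet \cite{AD} studied the sparse case. They observed that recovery might be possible when $LN\gtrsim KN+S\log L$, even for $N=1$, if an algorithm could use sparsity and the rank-one structure together. Their own program ignores sparsity. Their guarantee needs $K\lesssim L/\log^4(LN)$ and $N\gtrsim\log^2(LN)$.

The count can be written as
\begin{equation}\label{eq:count}
N(L-K)\gtrsim S\log L.
\end{equation}
The left side is the total redundancy of the codes, and the right side does not involve $K$. A condition of the form $L\ge C(K+S)$ is far from \eqref{eq:count} when $K\gg S$, whatever the constant $C>1$. Moreover, if $N\ge2$ and $K\le L/2$, there are already enough equations for a dense filter. Diversity and sparsity are needed together only at high rates $K/L$. We prove that \eqref{eq:count} can be reached in polynomial time, up to the power of the logarithm.

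\subsection{Notations}
We write $\Lambda=\log L$ and $\hat h[\ell]=\sum_t h[t]e^{-2\pi i\ell t/L}$. Products, quotients and moduli of vectors are entrywise, and $\|\cdot\|$ is the Euclidean or operator norm. We regard $\C^M$ as a real space with inner product $\<u,v\>=\Re u^*v$. Subspaces and linear maps are real unless stated otherwise, and $P_U$ is the orthogonal projector onto $U$. To \emph{clip} a vector is to project each entry onto a given disc centered at $0$; an entry with zero denominator is set to $0$.

An event holds \emph{with high probability} (w.h.p.) if it fails with probability at most $L^{-\beta_1}$. Here $\beta_1$ is a constant, chosen large enough for the polynomially many union bounds below. Constants $c,C$ may depend on $\beta_1$ and may change from line to line. Our hypotheses force $L$ to be large.

\subsection{Parity checks and iterative decoding}
Every vector orthogonal to the range of $C_n$ is a parity check on $x_n$. Given the codeword, these checks can be arranged to be independent Gaussian vectors orthogonal to it. A batch of $Q$ checks therefore measures the \emph{error} of a current estimate. If that error has norm $\delta$, the batch reveals the codeword in noise of size about $\delta/\sqrt Q$ per coordinate.

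We fit the filter to this noisy codeword and equalize. If the fit costs only about $S$ coordinates' worth of noise, the new error is about $\delta\sqrt{S/Q}$. So $Q\approx S$ gives a contraction, regardless of $K$.

The difficulty is the fit, because the codeword depends on the reciprocal of $\hat h$, and the noise is at first much larger than the signal. We use a convex program that sees $\hat h$ only through ratios, and so is unaffected by fades. Newton steps take over once the noise is small. Unknown delays are discovered along the way, from the strongest to the weakest.

\subsection{Main results}
A randomized decoder \emph{recovers} the unknowns if, given $\varepsilon>0$, it returns $\alpha h$ and all $\alpha^{-1}x_n$, for some $\alpha\ne0$, to relative error $\varepsilon$, in time polynomial in $L$ and $\log(1/\varepsilon)$. Time is counted in real arithmetic, with standard linear algebra and Gaussian sampling. Let $Z$ be the number of zeros of $\hat h$, and put
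\[
R=N(L-K-Z-2).
\]
The $2$ appears because we discard the two real frequencies.

\begin{thm}\label{thm:sub}
Fix $\beta\ge1$. Let $\mathcal H\subset\R^L$ be any known subspace of dimension $S$, and let $h\in\mathcal H$ be any filter with $Z\le L/2$. If
\[
\min(L,R)\ge C_\beta\,S\log^{11}L,
\]
then a decoder recovers the unknowns in \eqref{eq:model} with probability at least $1-L^{-\beta}$.
\end{thm}

The order $S$ is necessary. If $N(L-K)<S-1$, the bilinear map \eqref{eq:model} has generic fibers of dimension at least two, and scaling accounts for only one.

For unknown delays, one parameter is needed to describe how fades amplify the weak paths. Normalize $\|h\|=1$, and let $h_{<\theta}$ keep the taps of modulus less than $\theta$. Define
\[
\kappa=\max\Big\{1,\ \sup_{0<\theta\le1/(\Lambda\sqrt S)}\ \frac1{LS\theta^2}\sum_{0<\ell<L/2}\Big|\frac{\hat h_{<\theta}[\ell]}{\hat h[\ell]}\Big|^2\Big\}.
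\]
If all taps have modulus at least $1/(\Lambda\sqrt S)$, then $\kappa=1$, however deep the fades are.

\begin{thm}\label{thm:sparse}
Fix $\beta\ge1$ and $0<\nu<1/2$. Let $h$ have $S\le L^{1/2-\nu}$ nonzero taps at unknown delays, each of modulus at least $L^{-\beta}$, with $\|h\|=1$ and $Z=0$. In each of the following cases a decoder recovers the unknowns with probability at least $1-L^{-\beta}$.
\begin{enumerate}
\item[(a)] The delays are arbitrary, and $\min(L,R)\ge C_{\beta,\nu}\,\kappa S\,\|h\|_\infty^{-2}\log^{13}L$.
\item[(b)] The delays are typical, and $\min(L,R)\ge C_{\beta,\nu}\,\kappa S\log^{13}L$. For any fixed tap values, independent uniform delays are typical with probability $1-O(L^{-2\nu})$.
\end{enumerate}
\end{thm}

Typical delays are defined in Section \ref{sec:start}. The exponent of the running time in (b) depends on $\nu$.

\subsection{Application: Blind channel estimation at rate one}
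In the standard model of a sparse multipath channel, $\kappa$ is polylogarithmic.

\begin{cor}\label{cor:fading}
Let $h$ consist of $S\le L^{1/2-\nu}$ paths with independent uniform delays and independent $\mathrm{Normal}(0,\sigma_j^2)$ gains. Assume $\sum_j\sigma_j^2=1$ and $\sigma_j\ge L^{-\beta}$. If
\[
N(L-K-2)\ge C_{\beta,\nu}\,S\log^{20}L,
\]
then a decoder recovers the channel and all messages with probability $1-O(1/\log L)$.
\end{cor}

The power profile need not be known. The rate is $K/L\approx1-S\operatorname{polylog}(L)/(LN)$, and the redundancy can be concentrated in one codeword or spread over many.

These results have limits. They concern exact data, and the logarithmic exponents are not optimized. We do not treat unknown delays with $S\ge\sqrt L$. For worst-case delays and equal taps, Theorem \ref{thm:sparse}(a) asks for redundancy $S^2\operatorname{polylog}L$, and we do not know whether this can be lowered.

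\subsection{Related work}
For one input and a known filter subspace, convex recovery \cite{ARR} and gradient descent \cite{LLSW} need $L\gtrsim(K+S)\operatorname{polylog}L$, times coherence factors. The recent result of \cite{PE} is linear in $K$, with a factor that is a large constant times the coherence of the filter. For diverse inputs, Cosse \cite{Cosse} removed the sparsity assumption of \cite{AD} when $L\gtrsim K^{3/2}$ and $N\gtrsim K^{1/2}$, up to logarithms. Ling and Strohmer \cite{LS} showed that least squares works when $1/N+K/L\lesssim\log^{-2}(LN)$. Their linear system in the reciprocal gains goes back to \cite{BN}, and it has a unique solution up to scale only if $N(L-K)\ge L-1$. For unknown supports, Lee et al.\ \cite{LLJB} obtain near-linear sample complexity for peaked vectors in random dictionaries. None of these guarantees allows a rate near one.

Identifiability near the counting bound is known \cite{LLB,KK}, without efficient algorithms. Random coding against a sparse channel was proposed in \cite{AMR}. When the code may be designed, pilots achieve an overhead of $S$ symbols \cite{KS}. Belief propagation approaches this overhead in experiments \cite{Schniter}. Here the codes are the generic subspaces of \cite{AD}, and there are no pilots. The factor $\|h\|_\infty^{-2}$ and the scale $\sqrt L$ in Theorem \ref{thm:sparse} resemble the barriers for finding a sparse vector in a subspace \cite{DH}.

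Several ingredients are borrowed. Alternating between decoding and channel estimation is the principle of turbo receivers, and using a fresh batch in each round is as in golfing \cite{Gross}. The loss function is Huber's \cite{Huber}. Lemma \ref{lem:weights} is a version of the reweighting theorem of Cohen et al.\ \cite{Cohen}. The sup-norm bound for the Dantzig selector follows Lounici \cite{Lounici}. Finding a support from shifted copies of its difference set is an idea from sparse phase retrieval \cite{JOH}.

\section{Proof of Theorem \ref{thm:sub}}
\subsection{Reduction to the Fourier domain}\label{sec:red}
Keep the $M$ frequencies $0<\ell<L/2$ at which $\hat y_1\neq0$. Almost surely they are those at which $\hat h\ne0$. Thus $M\asymp L$, and $r:=2M-K$ satisfies $Nr\ge R$. From now on $y_n\in\C^M$ denotes the retained part of the transform. Then
\[
y_n=s_n\,w\,g_n,\qquad s_n>0,\quad s_1=1,
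\]
where $w$ is a positive multiple of the retained part of $\hat h$, and the $g_n$ are independent standard complex Gaussian vectors. Write $g=g_1$. W.h.p., $L^{-C}\le|g_n[\ell]|\le C\sqrt\Lambda$ and $\|g_n\|^2\asymp M$ for all $n,\ell$.

Let $W\subset\C^M$ be the image of $\mathcal H$. In Theorem \ref{thm:sparse}, $\mathcal H$ will be the unknown space of filters with the same support as $h$. The subspace $E=W/w$ is deterministic, has dimension at most $S$, and contains the all-ones vector $\one$.

The transformed range of $C_n$ is spanned by $g_n$ and $K-1$ independent Gaussian vectors. Given $g_n$, its orthogonal complement is therefore a uniform $r$-dimensional subspace of $g_n^\perp$. The decoder multiplies a random orthonormal basis of this complement by the square root of an independent $r\times r$ Wishart matrix with $2M-1$ degrees of freedom. By the polar decomposition, it obtains \emph{checks} $a_{n1},\dots,a_{nr}$ that, given $g_n$, are independent standard Gaussian vectors in $g_n^\perp$.

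It suffices to find $w$ up to a real factor, with entrywise relative error $\varepsilon L^{-C}$. Indeed, the messages then follow from $y_n/w$ by least squares, since a $2M\times K$ Gaussian matrix has condition number at most $L^C$ w.h.p. All of $\hat h$ follows by dividing by $\hat x_1$, whose entries have modulus at least $L^{-C}\|m_1\|$ w.h.p.

\subsection{Probes}
The first lemma packages the checks in a form that does not depend on $N$.

\begin{lem}[Probes]\label{lem:probe}
Let $T=O(\Lambda)$ and $\min(L,R)\ge CQ\Lambda^4$. The decoder can compute a vector $y$ and linear maps $O_1,\dots,O_T$ with the following properties, where $x=y/w$.
\begin{enumerate}
\item[(i)] Either $x=g$, and we put $\pi=g/\|g\|^2$; or w.h.p.\ $c\le|x_\ell|\le C$ for all $\ell$, and we put $\pi=x/(M|x|^2)$. In both cases let $\Pi z=\<\pi,z\>x$.
\item[(ii)] $O_bx=x$. If $U,V$ are predictable subspaces of dimension at most $d\le Q$, then w.h.p.
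\[
\|P_U(O_b-\Pi)P_V\|\le\sqrt{d/Q}.
\]
\end{enumerate}
Here \emph{predictable} means determined by $w,g,y,O_1,\dots,O_{b-1}$ and independent coins.
\end{lem}

We call the $O_b$ probes. We take $Q$ as large as the lemma allows, and write $O$ for the next unused probe. In both cases of (i), $\Pi x=x$, $\|\Pi\|\le C$, $\|x\|^2\asymp M$, and
\[
c\min(1,|g_\ell|)\le|x_\ell|\le C\sqrt\Lambda.
\]
The goal is to find the line $\R x$, because $w=y/x$.

Call $z$ \emph{$\delta$-accurate} if $\Pi z=\alpha x$ with $c_0\le|\alpha|\le C_0$ and $\|z-\alpha x\|\le\delta$. The constants $c_0\le C_0/2$ are fixed so that the following rule holds.
\begin{quote}
(N) If $\|z-\alpha'x\|\le\delta'\le c|\alpha'|\sqrt M$, then $\sqrt Mz/\|z\|$ is $(C\delta'/|\alpha'|)$-accurate.
\end{quote}
For a predictable $\delta$-accurate $z$ we have $Oz-\alpha x=(O-\Pi)(z-\alpha x)$. So for predictable $U$ of dimension $d\le Q$, w.h.p.
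\begin{equation}\label{eq:px}
\|P_U(Oz-\alpha x)\|\le\delta\sqrt{d/Q}.
\end{equation}
The known multiplier $y_1/y=g/x$ is bounded by $C\sqrt\Lambda$. Hence for predictable $u$, w.h.p.
\begin{equation}\label{eq:pg}
\tilde g:=\frac{y_1}{y}\,Oz=\alpha g+\zeta,\qquad |\<u,\zeta\>|\le\lambda\|u\|,\qquad \lambda=C\delta\sqrt{\Lambda/Q}.
\end{equation}

\subsection{Key lemmas}
To cover Theorem \ref{thm:sparse} as well, we let the decoder know only a subspace $W'\subset W$. We say that $W'$ has \emph{misfit} $\chi$ if it contains a deterministic vector $w^\circ$ with $\|w^\circ/w-\one\|\le\chi$. The subspace $W$ itself has misfit $0$.

\begin{lem}[Coarse step]\label{lem:coarse}
Let $z$ be $\delta$-accurate with $\delta\le L$, and let $W'$ have misfit $\chi$. Put
\[
\delta_+^2=C\big(S\Lambda^7+S\Lambda^6\delta^2/Q+\Lambda^5\chi^2\big).
\]
If $\delta_+\le c\sqrt M$, then one probe yields a $\delta_+$-accurate vector w.h.p.
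\end{lem}

\begin{lem}[Fine step]\label{lem:fine}
Let $Q\ge CS\Lambda$. Let $z$ be $\delta$-accurate with $\delta\le c\sqrt Q$, and let $W'$ have misfit $\chi\le c\delta/\sqrt\Lambda$. Then two probes yield a $(\delta/2)$-accurate vector w.h.p.
\end{lem}

\begin{lem}[Termination]\label{lem:finish}
Let $Q\ge4S$. There is a constant $C_1$ for which the following hold w.h.p. Given $W$ and an $L^{-C_1}$-accurate vector, one probe yields a unit vector within any prescribed $\varepsilon$ of $\R x$, in polynomial time. Given $L^{O(1)}$ predictable unit vectors, one probe selects one whose distance from $\R x$ is at most $L^C$ times the smallest.
\end{lem}

\subsection{The iteration}
Call $z\ne0$ a \emph{$\gamma$-anchor} if $|\<\pi,z\>|\ge\gamma\|z\|/\sqrt M$.

\begin{prop}\label{prop:it}
Let $A$ be a large constant, $L^{-1/3}\le\gamma\le\Lambda^{-1/2}$, and $Q\ge AS\Lambda^6/\gamma^2$. Suppose that the decoder holds $L^{O(1)}$ vectors, one of which is a $\gamma$-anchor. Suppose also that from a $\delta$-accurate vector with $\delta\le C\sqrt M/\gamma$ it can find, using at most two probes, a subspace $W'\subset W$ such that w.h.p.
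\begin{equation}\label{eq:misfit}
\chi^2\le\frac{\gamma^2\delta^2}{A\Lambda^5},\qquad\text{and }W'=W\text{ if }\delta\le L^{-C}.
\end{equation}
Then it recovers the unknowns w.h.p.
\end{prop}

\begin{proof}
If $z$ is a $\gamma$-anchor, one of the $O(\Lambda)$ vectors $2^i\sqrt Mz/\|z\|$, $|i|\le C\Lambda$, is $(C\sqrt M/\gamma)$-accurate. Run one branch for each listed $z$ and each $i$, and for each dyadic guess of $\gamma$. All branches use the same probes and the same limit on the running time. We follow a correct branch.

By \eqref{eq:misfit}, Lemma \ref{lem:coarse} gives $\delta_+^2\le(C/A)(Q+\gamma^2\delta^2)$. Since $Q\le M$, the first step reaches accuracy $c\sqrt M$. Each further coarse step halves $\delta$ while $\delta\ge c\sqrt Q$. Below that level, Lemma \ref{lem:fine} halves $\delta$. The schedule of values of $\delta$ is deterministic.

After $O(\Lambda)$ steps we have $\delta\le L^{-C_1}$ and $W'=W$. Lemma \ref{lem:finish} completes the branch and selects among the branches. Section \ref{sec:red} then gives the unknowns.
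\end{proof}

\subsection{An anchor for a known subspace}\label{sec:anchor}
Assign each frequency independently and uniformly to one of $C\Lambda$ \emph{groups}. W.h.p.\ all groups have comparable sizes. Let $U$ be spanned by the vectors $\overline{(v/y)}\,\one_J$, where $v\in W$ and $J$ is a group. Then $\dim U\le CS\Lambda$.

We have $\P(|g_\ell|<1/L)\le L^{-2}$ and $\E[|g_\ell|^{-2};|g_\ell|\ge1/L]\le C\Lambda$. So, independently and with probability at least $0.9$, each group satisfies $\sum_{J}(1+|g_\ell|^{-2})\le C|J|\Lambda$. W.h.p.\ the union $G$ of these groups has size at least $cM$. The vector $u=\one_G/\bar x$ lies in $U$, and
\[
\|u\|^2\le CM\Lambda,\qquad \<u,x\>\ge cM,\qquad \<u,\pi\>\ge c.
\]
Thus $\|P_Ux\|\ge c\sqrt{M/\Lambda}$ and $\|P_U\pi\|\ge c/\sqrt{M\Lambda}$. The rank-one map $P_U\Pi P_U$ has norm at least $c/\Lambda$.

The hypothesis of Theorem \ref{thm:sub} allows $Q\ge CS\Lambda^7$, so $\|P_U(O-\Pi)P_U\|\le\Lambda^{-2}$. A top right singular vector $z$ of $P_UOP_U$ therefore satisfies $|\<\pi,z\>|\ge\|P_U\pi\|/2$. It is a $(c/\sqrt\Lambda)$-anchor. Proposition \ref{prop:it} with $W'=W$ proves Theorem \ref{thm:sub}.\qed

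\section{Proof of Theorem \ref{thm:sparse} and Corollary \ref{cor:fading}}
Let $\Omega$ be the support of $h$, and let $f_t[\ell]=e^{-2\pi i\ell t/L}$ for $0<\ell<L/2$. Then $\frac2L\<f_s,f_t\>=\delta_{st}+O(1/L)$, where $\delta_{st}$ is the Kronecker symbol. The norm $\|y_1\|$ determines the scale of $w$ within a factor $1+o(1)$ w.h.p., and such a factor only affects constants. So we take $w=\sum_th[t]f_t$. Bernstein's inequality \cite{V} gives, w.h.p.\ for all $s,t$,
\begin{equation}\label{eq:bern}
\tfrac2L\<f_t,|g|^2w\>=h[t]+O(\Lambda/\sqrt L),\qquad
\tfrac2L\<f_t,|g|^2f_s\>=\delta_{st}+O(\Lambda/\sqrt L).
\end{equation}

\subsection{Discovering the delays}
\begin{lem}\label{lem:detect}
From a $\delta$-accurate vector and two probes, the decoder finds w.h.p.\ a subset of $\Omega$ that contains every $t$ with $|h[t]|\ge\theta:=C\Lambda\delta/\sqrt{QL}$.
\end{lem}

\begin{proof}
Form $\tilde g'=\alpha g+\zeta'$ and then $\tilde g=\alpha g+\zeta$ as in \eqref{eq:pg}. Put $b_t=\frac2L\<f_t,\overline{\tilde g'}\,y_1\>$ and $\theta_1=C\Lambda\delta/\sqrt{QL}$. It suffices to estimate $\alpha h$ or $h/\alpha$ within $C\theta_1$ in sup norm, and then threshold.

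If $\delta\ge\sqrt Q$, then \eqref{eq:pg} and \eqref{eq:bern} give
\[
\|b-\alpha h\|_\infty\le C\big(\Lambda+\lambda\sqrt\Lambda\big)/\sqrt L\le\theta_1.
\]

If $\delta<\sqrt Q$, then $\lambda\le C\sqrt\Lambda$ and $\|\tilde g'\|_\infty\le C\sqrt\Lambda$. Put $\Gamma_{ts}=\frac2L\<f_t,\overline{\tilde g'}\tilde gf_s\>$. Expand
\[
\overline{\tilde g'}\tilde g=\alpha^2|g|^2+\alpha\bar\zeta'g+\overline{\tilde g'}\zeta,
\]
and note that $\tilde g'$ is predictable for the second probe. This gives $\Gamma_{ts}=\alpha^2\delta_{ts}+O(\Lambda/\sqrt L)$. Also
\[
(\Gamma h-\alpha b)_t=\tfrac2L\<f_t,\overline{\tilde g'}\zeta w\>,\qquad\text{so}\qquad\|\Gamma h/\alpha-b\|_\infty\le\theta_1/2.
\]
Minimize $\|h'\|_1$ subject to $\|\Gamma h'-b\|_\infty\le\theta_1$, to additive accuracy $\theta_1$. Let $d$ be the solution minus $h/\alpha$. Then $\|\Gamma d\|_\infty\le2\theta_1$ and $\|d\|_1\le2S\|d\|_\infty+\theta_1$. Hence
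\[
\alpha^2\|d\|_\infty\le3\theta_1+CS\Lambda L^{-1/2}\|d\|_\infty.
\]
Since $S\le L^{1/2-\nu}$, this gives $\|d\|_\infty\le C\theta_1$.
\end{proof}

Let $W'$ be spanned by the $f_t$ that were found. It contains the transform $w^\circ$ of $h-h_{<\theta}$. Suppose that
\begin{equation}\label{eq:Qsparse}
Q\ge CA\kappa S\Lambda^7/\gamma^2.
\end{equation}
For $\delta\le C\sqrt M/\gamma$ we then have $\theta\le1/(\Lambda\sqrt S)$. By the definition of $\kappa$,
\[
\chi^2\le\kappa LS\theta^2\le C\kappa S\Lambda^2\delta^2/Q.
\]
Also $W'=W$ once $\theta\le L^{-\beta}$. So \eqref{eq:misfit} holds, and it remains to find an anchor.

\subsection{Anchors for unknown delays}\label{sec:start}
For $\tilde h\in\R^L$ put $\tilde w=\sum_t\tilde h[t]f_t$. By Lemma \ref{lem:probe}(i) and \eqref{eq:bern}, there is a number $\varsigma\asymp1$ such that
\begin{equation}\label{eq:anch}
\<\pi,y\overline{\tilde w}\>=\varsigma\big(\<\tilde h,h\>+O(\|\tilde h\|_1\Lambda/\sqrt L)\big).
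\end{equation}

\emph{Part (a).} List the $L$ vectors $y\bar f_t$. Each has norm at most $C\sqrt{\Lambda L}$, and $\|h\|_\infty\ge S^{-1/2}\gg\Lambda/\sqrt L$. By \eqref{eq:anch}, the largest tap gives an anchor with $\gamma=c\|h\|_\infty/\sqrt\Lambda$. The hypothesis allows \eqref{eq:Qsparse}, so Proposition \ref{prop:it} applies.

\emph{Part (b).} Label the delays $t_1,\dots,t_S$ in order of decreasing tap modulus. Put $q=\lceil2/\nu\rceil$, $k_0=48q^3$ and $k=2k_0+3$. The delays are \emph{typical} if they are distinct, if $\|w\|_\infty\le C\sqrt\Lambda$, and if every $t\in\mathbb Z_L$ has at most $k_0$ representations
\begin{equation}\label{eq:rep}
t=t_i+t_a-t_b,\qquad i\le k,\quad b\notin\{i,a\}.
\end{equation}

For independent uniform delays, the first condition fails with probability at most $S^2/L$. The second fails with probability at most $1/L$, by Hoeffding's inequality. For the third we use the sunflower lemma \cite{ER}: among more than $s!(q-1)^s$ distinct sets of size $s$, there are $q$ whose pairwise intersections all coincide. The sets $\{i,a,b\}$ have size $2$ or $3$, and each comes from at most $6$ triples. So more than $k_0$ representations would include $q$ in which each has an index that the others lack. That delay has coefficient $\pm1$ or $2$ in its equation. The $q$ equations therefore hold with probability at most $(2/L)^q$. A union bound gives $L(2kS^2/L)^q\le1/L$.

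Now fix typical delays. If $S<k$ or $|h[t_k]|<1/(2\sqrt S)$, then $\|h\|_\infty^2\ge3/(4k)$, and the anchor of part (a) suffices. Otherwise consider the empirical autocorrelation. By Bernstein's inequality, w.h.p.
\[
\rho_d:=\tfrac2L\<f_d,|y_1|^2\>=\sum_th[t]h[t+d]+O(\Lambda^{3/2}/\sqrt L).
\]
At $d=t-t_i$ the sum equals $h[t]h[t_i]$, unless $t=t_i$ or $i$ occurs in a representation \eqref{eq:rep} of $t$. For each $t$, fewer than half of the indices $i\le k$ are exceptions.

Guess $t_1,\dots,t_k$, and guess numbers $\eta_i$ with $|h[t_i]/\eta_i-1|\le1/10$. This takes $L^{O(k)}$ guesses. For a correct guess and every $t$, the median over $i$ of $\rho_{t-t_i}/\eta_i$ is within $|h[t]|/10+\theta_0$ of $h[t]$, where
\[
\theta_0=C\Lambda^{3/2}\sqrt{S/L}=o(S^{-1/2}).
\]
Setting the medians of modulus at most $\theta_0$ to zero gives a vector $\tilde h$ supported in $\Omega$ with $\|\tilde h-h\|\le1/5$. We have $\|y\overline{\tilde w}\|\le C\sqrt\Lambda\|w\|_\infty\|\tilde w\|\le C\Lambda\sqrt L$. By \eqref{eq:anch}, $y\overline{\tilde w}$ is a $(c/\Lambda)$-anchor. The hypothesis again allows \eqref{eq:Qsparse}. This proves Theorem \ref{thm:sparse}.\qed

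\subsection{Proof of Corollary \ref{cor:fading}}
With probability $1-O(1/\Lambda)$ the delays are typical for $h/\|h\|$, $Z=0$, $\|h\|^2\le\Lambda$, and all taps of $h/\|h\|$ exceed $L^{-\beta-2}$ in modulus. It suffices to show $\kappa\le C\Lambda^7$ with such a probability.

The signs of the gains are independent of their moduli, and there are only $S+1$ distinct vectors $h_{<\theta}$. Hoeffding's inequality gives $\|\hat h_{<\theta}\|_\infty^2\le C\Lambda S\theta^2$ for all $\theta$, w.h.p. Hence
\[
\kappa\le1+C\Lambda\|h\|^2\,\Sigma,\qquad\Sigma=\frac1L\sum_{0<\ell<L/2}|\hat h[\ell]|^{-2}.
\]
We show that $\Sigma\le C\Lambda^5$. Let $\sigma_1$ be the largest $\sigma_j$.

Suppose $1-\sigma_1^2\le\Lambda^{-4}$. With probability $1-O(1/\Lambda)$, the first gain exceeds $1/\Lambda$ in modulus and the other paths contribute at most $C\Lambda^{-3/2}$ at every frequency. Then $\Sigma\le C\Lambda^2$.

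Otherwise $p:=\sum_{i<j}\sigma_i^2\sigma_j^2\ge\Lambda^{-4}/2$. Given the delays, $\hat h[\ell]$ is a planar Gaussian vector. Its covariance has trace $1$ and determinant $pX^2$, where
\[
X^2=\frac1p\sum_{i<j}\sigma_i^2\sigma_j^2\sin^2\frac{2\pi\ell(t_i-t_j)}L.
\]
So $|\hat h[\ell]|\le\eta$ has conditional probability at most $C\min(\eta,\eta^2/(\sqrt pX))$. Let $q_\ell$ be the order of $\ell$ in $\mathbb Z_L$. If $X\le s$, then pairs carrying half of the weight have $\sin^2\le2s^2$. By Markov's inequality, $\P(X\le s)\le C(s+1/q_\ell)$. Splitting at $X=1/q_\ell$ gives
\[
\P(|\hat h[\ell]|\le\eta)\le C(\eta^2\Lambda^3+\eta/q_\ell).
\]
The sum $\sum_\ell1/q_\ell$ is at most the number of divisors of $L$, hence at most $2\sqrt L$. So the expected number of frequencies with $|\hat h[\ell]|\le\eta$ is at most $C(L\eta^2\Lambda^3+\eta\sqrt L)$. With probability $1-O(1/\Lambda)$ there is none at $\eta=L^{-1/2}\Lambda^{-2}$. Summing over dyadic $\eta$, the remaining frequencies contribute at most $C\Lambda^4$ to $\Sigma$ in expectation. Markov's inequality completes the proof.\qed

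\section{Proofs of the Key Lemmas}
\subsection{Proof of Lemma \ref{lem:probe}}
Suppose first that $r\ge C_2Q\Lambda^2$, for a large constant $C_2$. Take $y=y_1$. Split the checks of the first input into $T$ batches of size $k\ge CQ\Lambda$, and set
\[
O_bz=z-\frac1k\sum_{i\in\text{batch }b}a_{1i}\<a_{1i},z\>.
\]
Then $O_bg=g$, and $O_b$ has conditional mean $\Pi$. Bernstein's inequality on nets of the unit spheres of $U$ and $V$ bounds the deviation by $C(\sqrt{t/k}+t/k)$, with $t=Cd\Lambda$. This proves (ii).

Otherwise $N\ge C\Lambda^2$. Rescale each $y_n$ so that its moduli have the same geometric mean as those of $y_1$. Since $\log|g_n[\ell]|$ is subexponential, w.h.p.\ all $s_n$ now lie in $[1/2,2]$. Take $T+1$ disjoint batches $I_0,\dots,I_T$ of inputs other than the first, each of size $N'\ge C\Lambda$, with $k=N'r\ge CQ\Lambda^3$. Put
\[
p_b=\frac1{N'}\sum_{n\in I_b}|y_n|^2=|w|^2\xi_b.
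\]
W.h.p.\ all entries of all $\xi_b$ lie in $[1/8,8]$. Take $y=\sqrt{p_0}$, so that $|x|^2=\xi_0$, and set
\[
O_bz=z-\frac{y}{kp_b}\sum_{n\in I_b}\sum_{i\le r}\bar y_na_{ni}\<a_{ni},y_nz/y\>
=z-\frac{x}{k\xi_b}\sum_{n,i}s_n^2\,\bar g_na_{ni}\<a_{ni},g_nz/x\>.
\]
Clearly $O_bx=x$. Condition on the $g_n$. For unit vectors $u,v$, the quantity $\<u,(I-O_b)v\>$ is an average of $k$ independent terms with subexponential norm at most $C\Lambda$. So its fluctuation on $U\times V$ is at most $C\Lambda(\sqrt{t/k}+t/k)\le\frac12\sqrt{d/Q}$.

The conditional mean of $O_bv$ is
\[
\frac{x}{N'\xi_b}\sum_{n\in I_b}s_n^2|g_n|^2\,\alpha_n(v),\qquad
\alpha_n(v)=\frac{\sum_\ell|g_n[\ell]|^2\Re(v_\ell/x_\ell)}{\|g_n\|^2}.
\]
Its $\ell$th entry is $x_\ell$ times a convex combination of the $\alpha_n(v)$. Now $\<\pi,v\>$ is the average entry of $\Re(v/x)$. Let $v'$ be $\Re(v/x)$ minus that average. Then
\[
\alpha_n(v)-\<\pi,v\>=\|g_n\|^{-2}\sum_\ell(|g_n[\ell]|^2-1)v'_\ell.
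\]
A predictable $v$ is independent of $g_n$, so this is $O(\Lambda\|v\|/M)$ w.h.p. Applying this to an orthonormal basis of $V$, the conditional mean differs from $\Pi$ on $V$ by at most $C\Lambda\sqrt{d/M}\le\frac12\sqrt{d/Q}$.\qed

\subsection{Proof of Lemma \ref{lem:coarse}}
Let $\phi_\tau(u)=u^2/2$ for $0\le u\le\tau$, and $\phi_\tau(u)=\tau u-\tau^2/2$ for $u>\tau$. The analysis rests on the next lemma, proved in Section \ref{sec:huber}.

\begin{lem}\label{lem:huber}
Let $J$ be a fixed set of frequencies. Let $E\subset\C^J$ be a fixed subspace of dimension at most $S$ that contains $\one$ and a fixed $t^\circ$ with $\|t^\circ-\one\|\le\chi$. Let $\Lambda\le\tau\le L^2$, and
\[
F(t)=\sum_{\ell\in J}\Big[\phi_\tau(|t_\ell/g_\ell|)-\Re\big((g_\ell+\zeta_\ell)t_\ell/g_\ell\big)\Big].
\]
There is a number $s\asymp1/\log\tau$ depending only on $\tau$. There are also an event of probability at least $0.9$ and a list of $O(L)$ unit vectors, both determined by $g|_J$, with the following property. On the event, if $|\<u,\zeta\>|\le\tau/8$ for every listed $u$, then every $t\in E$ with $F(t)\le F(st^\circ)+1$ satisfies
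\[
\sum_{\ell\in J}\min\big(1,|t_\ell/s-1|^2\big)\le C\Lambda^3(\tau^2S+\chi^2).
\]
\end{lem}

Form $\tilde g$ as in \eqref{eq:pg}, and put $\tau_0=C(\Lambda+\lambda)$. Use random groups as in Section \ref{sec:anchor}. For each group $J$, the decoder approximately solves the convex program
\begin{equation}\label{eq:prog}
\min_{v\in W'}\ \sum_{\ell\in J}\Big[\phi_{\tau_0}\big(|v_\ell/y_1[\ell]|\big)-\Re\big(\tilde g_\ell v_\ell/y_1[\ell]\big)\Big].
\end{equation}
It then clips $y/(v\log\tau_0)$ at radius $C\sqrt\Lambda$, obtaining $z^J\in\C^M$.

By symmetry we may assume $\alpha>0$. Choose $\alpha'$ with $|\alpha/\alpha'-1|\le1/L$ and $\tau:=\tau_0/\alpha'\in L^{-1}\mathbb Z$. Substituting $v=\alpha'wt$ turns the objective into $\alpha'^2F(t)$, with noise $\zeta/\alpha'+(\alpha/\alpha'-1)g$. By \eqref{eq:pg}, this noise satisfies the condition of Lemma \ref{lem:huber} w.h.p.

The point $st^\circ$, with $t^\circ=w^\circ/w$, is feasible. In the variable $v/y_1$ the objective is $1$-smooth, and this point has norm at most $L^C$. So polynomially many gradient steps reach $F(t)\le F(st^\circ)+1$.

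Given the groups, the events of Lemma \ref{lem:huber} are independent. W.h.p.\ they hold for at least two thirds of the groups, simultaneously for the $O(L^3)$ possible values of $\tau$. Consider such a group. Put $e=t/s-\one\in E$ and $\alpha''=1/(\alpha's\log\tau_0)\asymp1$. Before clipping, $z^J$ equals $\alpha''x/(\one+e)$, so
\[
|z^J_\ell-\alpha''x_\ell|\le C\sqrt\Lambda\min(1,|e_\ell|).
\]
Lemma \ref{lem:sample} extends the bound of Lemma \ref{lem:huber} from $J$ to all frequencies, at the cost of a factor $C\Lambda$. Therefore
\[
\|z^J-\alpha''x\|^2\le C\Lambda^5(\tau^2S+\chi^2),\qquad \tau^2\le C(\Lambda^2+\Lambda\delta^2/Q).
\]
Choose the $z^J$ whose median distance to the candidates is smallest. Its error is at most three times this error bound. Rule (N) finishes the proof.\qed

\subsection{Proof of Lemma \ref{lem:fine}}
Let $x_0=\alpha x$ and $\sigma=\delta/\sqrt Q$, and let $\eta$ be a small constant. The constants in the hypotheses are chosen after $\eta$.

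By \eqref{eq:px}, $\|Oz-x_0\|_\infty\le2\sigma$. Project each $z_\ell$ onto the disc of radius $2\sigma$ about $(Oz)_\ell$, and call the result $p$. Then
\[
\|p-x_0\|\le\delta,\qquad\|p-x_0\|_\infty\le4\sigma.
\]
Let $G=\{\ell:|p_\ell|\ge\sigma/\eta\}$. On $G$ we have $|p/x_0-1|\le8\eta$. We use the identity
\begin{equation}\label{eq:newton}
2p-x_0=p^2/x_0-(p-x_0)^2/x_0.
\end{equation}
Its last term has norm at most $8\eta\delta$ on $G$.

With a second probe $O'$, let $u\in W'/y$ minimize $\|(p^2u-2p+O'z)_G\|$. This is a projection onto a predictable subspace of dimension at most $S$. The feasible point $w^\circ/(\alpha y)$ equals $(w^\circ/w)/x_0$. So \eqref{eq:px} and \eqref{eq:newton} give
\[
\|(p^2(u-1/x_0))_G\|\le C\sqrt\Lambda\,\chi+8\eta\delta+\delta\sqrt{S/Q}\le10\eta\delta.
\]
On $G$ set $z'=2p-p^2u$. By \eqref{eq:newton}, $\|(z'-x_0)_G\|\le18\eta\delta$.

Off $G$ we have $|x_0|\le2\sigma/\eta$. There let $z'$ be $1/u$ clipped at that radius. With $e=x_0u-\one\in E$, this gives $|z'-x_0|\le C(\sigma/\eta)\min(1,|e|)$ off $G$.

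On the random set $J_0=\{\ell:|g_\ell|\ge1\}$ we have $|x_0|\ge c$. Hence $J_0\subset G$, and $\sum_{J_0}|e_\ell|^2\le C\eta^2\delta^2$. Lemma \ref{lem:sample} now yields
\[
\|(z'-x_0)_{G^c}\|^2\le C(\sigma/\eta)^2(\eta^2\delta^2+S\Lambda)\le C\eta^2\delta^2,
\]
provided $\sigma\le\eta$ and $S\Lambda/Q\le\eta^4$. Apply rule (N), and take $\eta$ small.\qed

\subsection{Proof of Lemma \ref{lem:finish}}
Let $B=I-O$. Then $Bx=0$, and Lemma \ref{lem:probe} applied to pairs of coordinate vectors gives $\|B\|\le CL$. For $v'=v-\Pi v$ we have $Bv=v'-(O-\Pi)v'$. Taking the inner product with $v'$ gives
\begin{equation}\label{eq:resid}
\tfrac12\dist(v,\R x)\le\|Bv\|\le CL\dist(v,\R x).
\end{equation}
This holds w.h.p.\ for any predictable $v$, and simultaneously for all $v\in xE$. So the candidate with the smallest $\|Bv\|$ has the selection property.

For the first claim, let $z$ be $\delta$-accurate, $U=W/y$ and $u_0=P_U(1/z)$. Iterate
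\[
u_{k+1}=\arg\min\big\{\|B(2/u_k-u/u_k^2)\|:\ u\in U,\ \<u_0,u-u_0\>=0\big\}.
\]
Let $u_*$ be the feasible multiple of $1/x$. The entries of $x$ and $1/x$ are at most $L^C$ in modulus, so $\|u_0-u_*\|\le L^C\delta$. Here and below $C$ does not depend on $C_1$.

Suppose that $d_k=\|u_k-u_*\|$ is below a sufficiently small negative power of $L$. By \eqref{eq:newton}, the objective at $u_*$ is at most $L^Cd_k^2$. Hence $\|B((u_{k+1}-u_*)/u_k^2)\|\le2L^Cd_k^2$. For $v\in U$ orthogonal to $u_0$ we have $v/u_*^2\in xE$, and \eqref{eq:resid} gives $\|B(v/u_*^2)\|\ge L^{-C}\|v\|$. The same bound holds, up to a factor $2$, with $u_k$ in place of $u_*$. Thus $d_{k+1}\le L^Cd_k^2$. For $C_1$ large, $1/u_k$ converges quadratically to a nonzero multiple of $x$.\qed

\section{Supporting Lemmas}
\subsection{Sampling and reweighting}
\begin{lem}\label{lem:sample}
Let $J$ contain each frequency independently with probability $q$. W.h.p., for all $e\in E$,
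\[
\sum_\ell\min(1,|e_\ell|^2)\le\frac Cq\Big(\sum_{\ell\in J}\min(1,|e_\ell|^2)+S\Lambda\Big).
\]
\end{lem}

\begin{proof}
A family of $M$ quadratic polynomials in $S\le M$ real variables has at most $(CM)^S$ sign patterns \cite{Warren}. So there are at most $(CM)^S$ sets of the form $D=\{\ell:|e_\ell|^2>u\}$, with $e\in E$ and $u>0$. By Chernoff's bound, w.h.p.\ all of them satisfy $q|D|\le2|D\cap J|+CS\Lambda$. Integrate over $0<u<1$.
\end{proof}

\begin{lem}\label{lem:weights}
Let $V\subset\C^J$ be a complex subspace of dimension at most $S$, and let $\theta>0$. There is $\omega\in[0,1]^J$, with at most $S/\theta$ entries less than $1$, such that the projector onto $\omega V$ has all diagonal entries at most $\theta$.
\end{lem}

\begin{proof}
Let $v_\ell^*$ be the rows of a matrix whose columns are an orthonormal basis of $V$. For $\eta>0$, the function
\[
\log\det\Big(\eta I+\sum_\ell e^{u_\ell}v_\ell v_\ell^*\Big)-\theta\sum_\ell u_\ell
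\]
attains its minimum on $\{u\le0\}$. The partial derivatives of the first term are nonnegative and sum to at most $S$. At the minimum they are at most $\theta$, with equality where $u_\ell<0$. So $\omega=e^{u/2}$ has at most $S/\theta$ entries below $1$, and $|\omega_\ell v[\ell]|^2\le\theta(\|\omega v\|^2+\eta\|v\|^2)$ for all $v\in V$. Let $\eta\to0$ along a subsequence on which $\omega$ converges.
\end{proof}

\subsection{Proof of Lemma \ref{lem:huber}}\label{sec:huber}
Write $\phi=\phi_\tau$ and $a_\ell=1/|g_\ell|$. The variable $a_\ell$ has density $2a^{-3}e^{-1/a^2}$, so it has infinite variance. We control its large values one dyadic level at a time, with weights that are used only in the proof.

\emph{The population minimizer.} Let $s$ solve $\E\min(sa^2,\tau a)=1$. From the density, $s\asymp1/\log\tau$ and $s\le2$. The variables $\psi_\ell=\min(sa_\ell^2,\tau a_\ell)-1$ have mean zero and are at least $-1$, so $\E|\psi_\ell|\le2$. For $e\in\C$ write
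\[
X_\ell(e)=\phi(a_\ell|s+e|)-\phi(a_\ell s)-\Re e=\psi_\ell\Re e+Y_\ell(e).
\]
By convexity and smoothness, $0\le Y_\ell(e)\le a_\ell^2|e|^2/2$. If $1/2\le a_\ell\le1$, then $u\mapsto\phi(|u|)$ is quadratic within distance $\tau/2$ of $a_\ell s$. In that case convexity gives $Y_\ell(e)\ge\phi(|e|)/4$.

Put $D_\ell(e)=X_\ell(e)-\Re(\zeta_\ell e/g_\ell)$. For $e\in E$, let
\[
D(e)=F(s\one+e)-F(s\one)=\sum_\ell D_\ell(e_\ell).
\]
We include $\max|g_\ell|\le\tau/4$ in the event, and the real and imaginary coordinate vectors in the list. Then $|g_\ell+\zeta_\ell|\le\tau/2$. Since $\phi(u)-\tau u/2\ge-\tau^2/8$, it follows that
\begin{equation}\label{eq:floor}
D_\ell(e)\ge-\tau^2-3\tau a_\ell\qquad\text{for all }e\in\C.
\end{equation}

\emph{Weights.} Let $j(\ell)=\max(0,\lceil\log_2a_\ell\rceil)$, so that $\P(j(\ell)=j)\le4^{1-j}$. Let $\theta_j=2^{-j}/(B\Lambda)$, where $B$ is a large constant. Until $B$ is fixed, the constants $c,C$ do not depend on it.

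Apply Lemma \ref{lem:weights} with $\theta_0$ to the complex span of $E$, obtaining $\omega_0$. For $1\le j\le\lceil\log_2L\rceil$, apply it with $\theta_j$ to the complex span of $\omega_0E$, and let $\omega_j\le\omega_0$ be the product of the two weights. For larger $j$ put $\omega_j=0$. The projector $P_j$ onto the complex span of $\omega_jE$ has entries of modulus at most $\theta_j$, and trace at most $S$. At most $\min(L,2S/\theta_j)$ entries of $\omega_j$ are less than $1$.

Put $\varpi_\ell=\omega_{j(\ell)}[\ell]$. By \eqref{eq:floor},
\begin{equation}\label{eq:split}
D(e)\ge\sum_\ell\varpi_\ell D_\ell(e_\ell)-\Xi,\qquad\Xi=\sum_{\ell:\varpi_\ell<1}(\tau^2+3\tau a_\ell).
\end{equation}
Using $\tau\ge\Lambda$,
\[
\E\,\Xi\le\sum_j\min(L,2S/\theta_j)\,4^{1-j}(\tau^2+3\tau2^j)\le CB\tau^2S\Lambda.
\]

Let $H(e)=\sum_\ell\omega_0[\ell]\phi(|e_\ell|)$ and $\mathcal K=\{e\in E:H(e)\le\rho\}$, with $\rho$ chosen below. Separating the entries with $|e_\ell|\le\tau$ from the others shows that, for $e\in\mathcal K$ and any vector $p$,
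\begin{equation}\label{eq:dual}
\sum_\ell\omega_0[\ell]\,|p_\ell||e_\ell|\le\|p\|\sqrt{2\rho}+2\|p\|_\infty\rho/\tau.
\end{equation}

\emph{The mean.} Put $k_\ell=\E[|\psi_\ell|;\varpi_\ell<1]$. Then $k_\ell\le2$ and $\sum k_\ell^2\le2\E\,\Xi$. Since $\E\psi_\ell=0$,
\[
|\E\,\varpi_\ell\psi_\ell|=|\E(\omega_0[\ell]-\varpi_\ell)\psi_\ell|\le\omega_0[\ell]k_\ell.
\]
When $1/2\le a_\ell\le1$ we have $\varpi_\ell=\omega_0[\ell]$, so $\E\,\varpi_\ell Y_\ell(e)\ge c\,\omega_0[\ell]\phi(|e|)$. By \eqref{eq:dual}, whenever $H(e)=\rho$,
\begin{equation}\label{eq:mean}
\E\sum_\ell\varpi_\ell X_\ell(e_\ell)\ge c\rho-2\sqrt{\rho\,\E\,\Xi}-4\rho/\tau.
\end{equation}

\emph{A representation of linear terms.} For $\gamma\in\C^J$ and $e\in E$, we may insert $P_j$ in the sum over level $j$, because $P_j$ fixes $\omega_je$. This gives
\begin{equation}\label{eq:repr}
\Re\sum_\ell\bar\gamma_\ell\,2^{j(\ell)}\varpi_\ell e_\ell=\<T\gamma,\omega_0e\>,\qquad
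T_{k\ell}=2^{j(\ell)}P_{j(\ell)}[k,\ell]\,\frac{\omega_{j(\ell)}[k]}{\omega_0[k]},
\end{equation}
where $0/0=0$. Let $\sigma_k$ be the norm of row $k$ of $T$. The terms $|T_{k\ell}|^2$ are independent across $\ell$ and at most $(B\Lambda)^{-2}$. Moreover
\[
\E\sigma_k^2\le4\sum_jP_j[k,k]\le8/(B\Lambda).
\]
Summing the first inequality over $k$, and applying Bernstein's inequality to each $\sigma_k^2$, we get
\begin{equation}\label{eq:rows}
\E\|\sigma\|^2\le CS\Lambda,\qquad\E\|\sigma\|_\infty^2\le C/(B\Lambda).
\end{equation}

\emph{The fluctuation.} The functions $\varpi_\ell X_\ell$ are independent, vanish at $0$, and are Lipschitz with constant $2\tau2^{j(\ell)}\varpi_\ell$. Apply symmetrization with Gaussian multipliers, and then the Sudakov--Fernique comparison \cite{V} conditionally on $g$. With $\gamma$ an independent standard complex Gaussian vector, \eqref{eq:repr} gives
\[
\E\sup_{e\in\mathcal K}\sum_\ell\big(\E\,\varpi_\ell X_\ell(e_\ell)-\varpi_\ell X_\ell(e_\ell)\big)\le C\tau\,\E\sup_{e\in\mathcal K}\<T\gamma,\omega_0e\>.
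\]
By \eqref{eq:rows}, $\E\|T\gamma\|\le C\sqrt{S\Lambda}$ and $\E\|T\gamma\|_\infty\le C\sqrt\Lambda\,\E\|\sigma\|_\infty\le C/\sqrt B$. So \eqref{eq:dual} bounds the right side by
\begin{equation}\label{eq:fluct}
C\tau\sqrt{S\Lambda\rho}+C\rho/\sqrt B.
\end{equation}

\emph{The noise.} Apply \eqref{eq:repr} with $\gamma_\ell=2^{-j(\ell)}\overline{\zeta_\ell/g_\ell}$. Since $2^{-j(\ell)}a_\ell\le1$, the real and imaginary parts of $(T\gamma)_k$ are linear functionals of $\zeta$ of norm at most $\sigma_k$. They are determined by $g|_J$, and we add their directions to the list. Then $|(T\gamma)_k|\le\tau\sigma_k/4$. By \eqref{eq:dual}, on $\mathcal K$,
\begin{equation}\label{eq:noise}
\Big|\sum_\ell\varpi_\ell\Re(\zeta_\ell e_\ell/g_\ell)\Big|\le\tau\|\sigma\|\sqrt\rho+\|\sigma\|_\infty\rho.
\end{equation}

Combine \eqref{eq:split}, \eqref{eq:mean}, \eqref{eq:fluct} and \eqref{eq:noise}, applying Markov's inequality to $\Xi$, to the norms of $\sigma$, and to the fluctuation. On an event of probability at least $0.95$, determined by $g|_J$, every $e\in E$ with $H(e)=\rho$ satisfies
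\[
D(e)\ge c\rho-C\rho\,(B^{-1/2}+\tau^{-1})-C\tau\sqrt{BS\Lambda\rho}-CB\tau^2S\Lambda.
\]
Fix $B$ large, and then take $\rho=C'\Lambda(\tau^2S+\chi^2)$ with $C'$ large. The right side is at least $c\rho/2$. Since $D$ is convex and $D(0)=0$, the bound $D(e)\ge c\rho/2$ extends to all $e\in E$ with $H(e)\ge\rho$.

\emph{The comparison point.} Let $e^\circ=s(t^\circ-\one)$, so that $\|e^\circ\|\le2\chi$. Add the direction of the functional $\zeta\mapsto\Re\sum_\ell\zeta_\ell e^\circ_\ell/g_\ell$ to the list. Then
\[
D(e^\circ)\le\sum_\ell\psi_\ell\Re e_\ell^\circ+\tfrac12\|ae^\circ\|^2+\tfrac\tau8\|ae^\circ\|.
\]
With probability at least $1-1/L$, all $a_\ell$ are at most $L$. We have
\[
\E[a_\ell^2;a_\ell\le L]\le C\Lambda,\qquad
\E[\psi_\ell^2;a_\ell\le L]\le C\tau^2\Lambda,\qquad
|\E[\psi_\ell;a_\ell\le L]|\le C\tau/L.
\]
By the inequalities of Markov and Chebyshev, $D(e^\circ)\le C(\Lambda\chi^2+\tau^2)$ with probability at least $0.95$. For $C'$ large, this is less than $c\rho/2-1$.

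On the intersection of the two events, $F(t)\le F(st^\circ)+1$ therefore forces $H(t-s\one)<\rho$. Finally,
\[
\sum_{\ell\in J}\min(1,|t_\ell/s-1|^2)\le\#\{\ell:\omega_0[\ell]<1\}+2\rho/s^2\le C\Lambda^3(\tau^2S+\chi^2).\qed
\]

\end{document}
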